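\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remm}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}

\title{Efficient likelihood inference for long memory processes sampled at unobserved random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centred continuous-time Gaussian process with memory parameter $0<d<1/2$ is sampled along a renewal process, and the sampling times are not recorded. The observations are in general not jointly Gaussian, and their likelihood is an integral over all the hidden times. We consider smooth parametric families of spectral densities with a single pole at zero, such as continuous-time fractional ARMA models. The law of the sampling intervals is known and has finite moments of orders $1+a$ and $-a$ for some $a>0$. We prove that the Fisher information per observation converges and that the exact likelihood is locally asymptotically normal at rate $\sqrt n$, at every parameter value. Under an identifiability condition, the maximum likelihood estimator is asymptotically normal and efficient. The main step is to show that, conditionally on the observed values, the hidden times forget their remote past, in spite of the long memory.
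\end{abstract}

\section{Introduction}

In many records the order of the measurements is known but their dates are not. Ice cores and sediment layers are familiar examples. A natural model is a continuous-time stationary process $X$ read at the epochs $T_i$ of a renewal process, of which only the values $Y_i=X_{T_i}$ are kept. When $X$ has long memory, one would like to know how accurately its parameters can be estimated from such data, and by which method.

For regularly observed Gaussian series the answer is classical. \cite{Dahlhaus} proved the efficiency of maximum likelihood, and \cite{Cohen} proved local asymptotic normality. Irregular but recorded times are considered by \cite{Tsai} and \cite{Bardet}, and \cite{Bosserhoff} estimate short memory CARMA models under renewal sampling.

For long memory and unrecorded times, the available results concern moments, partial sums and the periodogram. \cite{PRV} showed that sampling preserves the memory when the intervals have a finite mean, but destroys joint Gaussianity. \cite{OPR}, whose work is our starting point, computed the spectral density of $Y$. They also proved that, under Poisson sampling, the local Whittle estimator of $d$ has error $o_P(1/\log n)$. \cite{OP1,OP2} then studied partial sums under heavy-tailed sampling. We know of no efficiency bound for this model, and of no asymptotic result on its exact likelihood.

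The usual theory of hidden variables does not apply. For hidden Markov chains it rests on the exponential forgetting of the filter \citep{BR,BRR}. Here $X$ has no finite-dimensional state and is observed without noise. Moreover, changing one sampling interval moves all the later times, and hence changes the correlation of every pair of observations lying on opposite sides of it.

In this paper we give the first-order likelihood theory of the parametric model. Let $p_{n,\theta}$ be the density of $n$ consecutive observations. Under the assumptions $H_X$ and $H_T$ below, we prove that for every $\theta$ and $u$,
\[
\log\frac{p_{n,\theta+u/\sqrt n}(Y)}{p_{n,\theta}(Y)}=\frac{u'U_n}{\sqrt n}-\frac12u'I(\theta)u+o_P(1),
\qquad \frac{U_n}{\sqrt n}\overset{\mathcal D}{\to}\mathcal N(0,I(\theta)).
\]
Under an additional identifiability condition $H_I$, the matrix $I(\theta)$ is invertible and the maximum likelihood estimator attains the bound $I(\theta)^{-1}$. The whole range $0<d<1/2$ is covered, with no change at $d=1/4$. For some non-Poisson sampling laws the result applies even to parameters that leave no trace in the spectral density of $Y$.

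The proofs start from one observation. The past of $X$ acts on its distant future through slowly varying averages, and these can be computed from the sampled values almost without knowing the times. This is a quantitative form of the concentration of conditional covariances that \cite{OPR} use for the periodogram. We deduce from it that the hidden times are conditionally forgetful. We also deduce that the scores of long blocks, after a small correction, are nearly martingale differences. The Fisher information is then nearly superadditive, and no rate of forgetting is needed.

Several ideas come from earlier work. Passing from complete to incomplete data by conditioning the likelihood ratio is the method of \cite{LY}. Block likelihoods were used for hidden Markov chains by \cite{Ryden}. Obtaining conditional forgetting from nondegeneracy, without contraction estimates, is in the spirit of \cite{vH}. We also use the martingale approximation of \cite{Gordin} and the approach to maximum likelihood of \cite{IH}.

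\medskip
The model is as follows. Let $T_0=0$, $\Delta_i=T_i-T_{i-1}$ and $Y_i=X_{T_i}$ for $i\in\Z$. Only $Y_0,\dots,Y_{n-1}$ are observed. Put $\omega(\lambda)=2+|\lambda|+1/|\lambda|$. The next two assumptions are in force throughout, for some $a\in(0,1/2)$.
\begin{itemize}
\item[$H_X$:] $(X_t)_{t\in\R}$ is a centred stationary Gaussian process with covariance $\sigma_\theta(t)=\int e^{i\lambda t}f_\theta(\lambda)d\lambda$, where $\theta$ lies in an open set $\Theta\subset\R^p$. The density $f_\theta$ is even and positive. With constants not depending on $\theta$:
\begin{itemize}
\item[(a)] $C^{-1}\le|\lambda|^{2d(\theta)}f_\theta(\lambda)\le C$ for $0<|\lambda|\le1$, where $0<d(\theta)\le\frac12-a$, and $f_\theta(\lambda)\le C|\lambda|^{-1-a}$ for $|\lambda|\ge1$;
\item[(b)] $f_\theta$ is smooth on $\R\setminus\{0\}$, and $|\lambda^j\partial_\lambda^jf_\theta|\le C_jf_\theta$ for all $j$;
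\item[(c)] $\log f_\theta(\lambda)$ is $C^2$ in $\theta$, with first and second derivatives bounded by $C\log\omega(\lambda)$.
\end{itemize}
\item[$H_T$:] The $\Delta_i$ are positive, i.i.d.\ and independent of $X$. Their law is known, $\E\Delta_1=1$, and $\E(\Delta_1^{1+a}+\Delta_1^{-a})<\infty$.
\end{itemize}
Assumption $H_T$ covers Poisson sampling, and allows lattice laws and infinite variance. Assumption $H_X$ holds, on relatively compact parameter sets, for the continuous-time fractional ARMA densities $c|\lambda|^{-2d}|P_1(i\lambda)/P_2(i\lambda)|^2$, where $P_1,P_2$ are real monic polynomials without roots on the imaginary axis and $\deg P_1<\deg P_2$.

Section \ref{s:pred} contains the prediction estimates. Section \ref{s:forget} proves the forgetting property. Section \ref{s:score} deals with the Fisher information and the score. Local asymptotic normality and efficiency are established in Section \ref{s:inf}. A lemma on the model with recorded times is proved in the Appendix.

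\section{Prediction properties of the sampled process}\label{s:pred}

We fix $\theta$, drop it from the notation, and put $\alpha=1-2d\in(0,1)$. Positive constants $c,C$ may change from line to line, and $\|\cdot\|_r$ is the $L^r(\PP)$ norm. The sequence $(Y_i,\Delta_i)$ is stationary and has the same law as its time reversal $(Y_{-i},\Delta_{1-i})$. For all $r\ge1$, $m\ge0$ and $x>0$,
\begin{equation}\label{ren}
\|(1+T_m)^{-1}\|_r\le \frac{C_r}{1+m},\qquad \PP\Big(\max_{0\le i\le m}|T_i-i|>x\Big)\le Cmx^{-1-a}.
\end{equation}
The first bound follows from $\PP(T_m\le m/2)\le e^{-cm}$. The second follows from Doob's inequality and the von Bahr--Esseen inequality $\E|T_m-m|^{1+a}\le Cm$.

Let $H$ be the Gaussian Hilbert space of $X$, embedded in $L^2(f)$ by $X_t\mapsto e^{it\lambda}$. Let $H_J$ be the closed span of $(X_t)_{t\in J}$. Given $T$, let $\Pi_n$ be the orthogonal projection of $H$ on the span of $Y_0,\dots,Y_{n-1}$. An element $v$ of $H$ that depends on $T$ is conditionally Gaussian, so $\|v\|_r$ is a constant multiple of the $L^r$ norm of $\|v\|_H$.

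By (a) and (b), there is an integer $A\ge1$ with $1/f(\lambda)\le C|\lambda|^{2d}(1+|\lambda|)^{2A-1}$. Let $\|\gamma\|_W^2=\sum_{j\le A}\int|\gamma^{(j)}|^2$. If this is finite and $R\ge\delta>0$, there is an element $\zeta(\gamma,R)$ of $H$ such that
\begin{equation}\label{zeta}
\langle\zeta(\gamma,R),X_t\rangle=R^{-\alpha/2}\gamma(t/R)\quad(t\in\R),\qquad \|\zeta(\gamma,R)\|_H\le C_\delta\|\gamma\|_W.
\end{equation}
Indeed, Fourier inversion gives such an element, and its squared norm is $(2\pi)^{-2}R^{2-\alpha}\int|\hat\gamma(R\lambda)|^2f(\lambda)^{-1}d\lambda$. We denote by $\Gamma$ the set of smooth functions supported in $[-4,4]$ whose derivatives of orders $0,\dots,A+1$ are bounded by $1$.

The first lemma describes how the past of $X$ acts on its future. Part (iii) is a result of the type of \cite{HS}.

\begin{Lem}\label{l:past}
Let $\delta>0$ and write $h_v(t)=\langle v,X_t\rangle$.
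\begin{itemize}
\item[(i)] $|\sigma^{(j)}(t)|\le C_jt^{-\alpha-j}$ for $t>0$ and $j\ge0$, uniformly in $\theta$.
\item[(ii)] If $v\in H_{(-\infty,0]}$, then $|h_v^{(j)}(t)|\le C_{j,\delta}\,t^{-\alpha/2-j}\|v\|_H$ for $t\ge\delta$ and $j\ge0$.
\item[(iii)] Correlations between elements of $H_{(-\infty,-\delta]}$ and $H_{[0,\infty)}$ are at most some $\rho_\delta<1$.
\item[(iv)] There are functions $\gamma_{kl}\in\Gamma$, $k,l\ge0$, vanishing on $[0,1/4]$ when $k\ge1$, with the following property. If $\delta\le R\le D$, there are linear forms $c_{kl}$ on $H_{(-\infty,-D]}$, of norm at most $C_\delta(1+l)^{-2}$, such that for all $n$ and $T$,
\begin{equation}\label{expand}
\Pi_nv=\sum_{k,l\ge0}c_{kl}(v)\,\Pi_n\zeta(\gamma_{kl},2^kR),\qquad v\in H_{(-\infty,-D]}.
\end{equation}
\end{itemize}
\end{Lem}

\begin{proof}
(i) We have $f(\lambda)\le C|\lambda|^{-2d}$ on the whole line. Split $f$ by a smooth dyadic partition of unity. By (b) and integration by parts, the piece at $|\lambda|\asymp2^k$ contributes at most $C2^{k(j+\alpha)}(1+2^kt)^{-j-2}$ to $\sigma^{(j)}(t)$. Sum over $k\in\Z$.

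(ii) It is enough to treat finite combinations $v$ of the $X_s$, $s\le0$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. For $j\ge1$ put $\gamma(x)=t^{\alpha+j}\sigma^{(j)}(t(1-x))\chi(x)$. By (i), $\|\gamma\|_W\le C_j$. Also $h_v^{(j)}(t)=t^{-\alpha/2-j}\langle v,\zeta(\gamma,t)\rangle$, so \eqref{zeta} gives the bound. The case $j=0$ follows by integration, since $h_v(\infty)=0$.

(iii) Now let $\chi$ be smooth, equal to $0$ on $(-\infty,-\delta]$ and to $1$ on $[0,\infty)$. The operator
\[
\mathcal KF(\lambda)=\frac{F(\lambda)}2+\frac1{2\pi i}\,\mathrm{p.v.}\!\int F(\lambda+x)\,\widehat{\chi'}(x)\frac{dx}x
\]
multiplies $e^{it\lambda}$ by $\chi(t)$. We show that it is bounded on $L^2(f)$. Let $J_i=[i,i+1)$. By (a) and (b), $\int_{J_i}f\int_{J_j}f^{-1}\le C(1+|i-j|)^C$. As $\widehat{\chi'}$ decreases rapidly, $\mathbf 1_{J_i}\mathcal K\mathbf 1_{J_j}$ has norm $O(|i-j|^{-2})$ for $|i-j|\ge2$. For $|i-j|\le1$, the kernel is a multiple of $1/x$ plus a bounded function. These blocks are uniformly bounded, because the Hilbert transform is bounded on $L^2(d\lambda)$ and on $L^2(|\lambda|^{-2d}d\lambda)$ \citep{HMW}. Hence $\|w\|_H\le C\|w+v\|_H$ for all $w\in H_{[0,\infty)}$ and $v\in H_{(-\infty,-\delta]}$. We may take $\rho_\delta^2=1-C^{-2}$.

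(iv) Write $1=\sum_{k\ge0}\psi_k(t/(2^kR))$ for $t\ge0$, where $\psi_0$ is smooth and supported in $[-1/2,2]$, and $\psi_1=\psi_2=\cdots$ is smooth and supported in $[1/2,2]$. By (ii), each derivative of
\[
x\mapsto(2^kR)^{\alpha/2}\psi_k(x)h_v(2^kRx)
\]
is $O(\|v\|_H)$, uniformly in $k,R,D$. Its real Fourier coefficients on $[-\pi,\pi]$ are therefore linear forms in $v$ whose norms decrease faster than any power of $l$. Multiply the Fourier series by a cutoff equal to $1$ on the support of $\psi_k$ and supported in $(-1,3)$, or in $(1/4,3)$ if $k\ge1$. Dividing the $l$-th function by $C(1+l)^{A+1}$ puts it in $\Gamma$. This gives $h_v(t)=\sum c_{kl}(v)\langle\zeta(\gamma_{kl},2^kR),X_t\rangle$ for $t\ge0$. The two sides of \eqref{expand} thus have the same inner product with each $Y_i$, $0\le i<n$.
\end{proof}

Next we compare slowly varying averages of $Y$ and of $X$.

\begin{Lem}\label{l:riemann}
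For every $r\ge2$ there are $c,C>0$ such that, for all $R\ge1$ and all $1$-Lipschitz functions $\varphi$ supported in $[0,2]$,
\[
R^{\alpha/2-1}\Big\|\sum_i\varphi(i/R)Y_i-\int\varphi(x/R)X_x\,dx\Big\|_r\le CR^{-c}.
\]
\end{Lem}

\begin{proof}
The sum equals $\int_0^{3R}\varphi(\lfloor x\rfloor/R)X_{T_{\lfloor x\rfloor}}dx$. The conditional variance of the difference is thus an integral over $[0,3R]^2$ of four terms, with signs $+,-,-,+$. Each is a product of two values of $\varphi$ and of $\sigma(s-s')$, where $s\in\{x,T_{\lfloor x\rfloor}\}$ and $s'\in\{x',T_{\lfloor x'\rfloor}\}$.

For $L\ge1$, the integral of $|\sigma(s-s')|$ over the strip $|x-x'|\le L$ is $O(RL^{1-\alpha})$ in every $L^q$. If $s$ and $s'$ are both sampling times, this follows from \eqref{ren} and Lemma \ref{l:past}(i). Otherwise it holds because the integral of $|\sigma|$ over any interval of length $2L$ is $O(L^{1-\alpha})$.

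Take $b>0$ small and $R$ large. By \eqref{ren}, we have $\sup_{0\le x\le3R}|T_{\lfloor x\rfloor}-x|\le R^{1-2b}$ outside an event of probability $O(R^{-b})$. When this holds and $|x-x'|>R^{1-b}$, each of the four products differs from $\varphi(x/R)\varphi(x'/R)\sigma(x-x')$ by at most $CR^{-b}|x-x'|^{-\alpha}$, and the main terms cancel. Use the strip bound with $L=R^{1-b}$ for the remaining $(x,x')$. On the exceptional event, use it with $L=3R$ together with H\"older's inequality. The conditional variance is then $O(R^{2-\alpha-c})$ in $L^{r/2}$.
\end{proof}

The following proposition says that the large-scale terms of \eqref{expand} hardly depend on the sampling times. This is true both as functions of the observations and as elements of $H$.

\begin{prop}\label{p:obs}
Let $r\ge2$ and $\delta>0$. Let $\gamma\in\Gamma$, $R\ge\delta$ and $n\ge1$, and assume that $n\ge R/8$ or that $\gamma=0$ on $[0,1/4]$. There are a combination $V=\sum_{0\le i<n}w_iY_i$ with nonrandom coefficients, and an element $Z\in H$ not depending on $T$, such that
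\[
\|\Pi_n\zeta(\gamma,R)-V\|_r+\|\Pi_n\zeta(\gamma,R)-Z\|_r\le CR^{-c}.
\]
The constants do not depend on $\gamma$, $R$ or $n$.
\end{prop}

\begin{proof}
Write $\zeta=\zeta(\gamma,R)$, so that $\|\zeta\|_H\le C$. We may assume that $R$ is large. If $n<R/8$, then $\Pi_n\zeta=0$ unless $T_{n-1}>R/4$. This event has probability $O(R^{-a})$, and we take $V=Z=0$.

Let $n\ge R/8$ and let $\varepsilon>0$ be small. Put $J=[0,(1+\varepsilon)n]$ and let $v$ be the projection of $\zeta$ on $H_J$. We smooth $v$ by averaging over affine changes of time. Let $s\in[1-3\varepsilon,1-2\varepsilon]$ and $b\in[\varepsilon R/16,\varepsilon R/8]$ be independent auxiliary variables, whose densities $\kappa_1,\kappa_2$ are rescalings of a fixed smooth density. Then $sJ+b\subset(0,n)$.

By (b), the map $X_t\mapsto X_{st+b}$ extends to an operator $\mathcal A_{s,b}$ on $H$ of norm at most $1+C\varepsilon$. By \eqref{zeta},
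\[
|\langle\mathcal A_{s,b}v-v,\zeta\rangle|\le C\|\gamma(s\cdot{}+b/R)-\gamma\|_W\le C\varepsilon.
\]
Let $Z$ be the average of $\mathcal A_{s,b}v$ over $(s,b)$. Since $Z\in H_J$ and $\langle v,\zeta\rangle=\|v\|_H^2$,
\begin{equation}\label{Zv}
\|Z-v\|_H^2=\|Z\|_H^2-2\langle Z,\zeta\rangle+\|v\|_H^2\le C\varepsilon .
\end{equation}

Let $\kappa(x,t)$ be the density of $st+b$ at $x\ge0$. It vanishes for $|t|>2(x+R)$, and
\[
|\partial_x^i\partial_t^j\kappa(x,t)|\le C\varepsilon^{-C}(x+R)^{-1-i-j},\qquad i\le1,\ j\le A.
\]
For $x\le R$ this follows from $\kappa=\E_s\kappa_2(x-st)$. For $x\ge R$ it follows from $\kappa=\E_b[t^{-1}\kappa_1((x-b)/t)]$, where $t\asymp x$ on the support. We have
\[
Z=\int_0^n w(x)X_x\,dx,\qquad w(x)=\langle v,\zeta(\kappa(x,\cdot),1)\rangle,
\]
as one checks for $v=X_t$, $t\in J$, and extends by linearity and continuity. The function $w$ is supported in $(0,n)$. By \eqref{zeta} at scale $x+R$, it satisfies $|w^{(i)}(x)|\le C\varepsilon^{-C}(x+R)^{\alpha/2-1-i}$ for $i=0,1$.

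Put $V=\sum_iw(i)Y_i$. Split $w$ with the partition of unity $\psi_k(x/(2^kR))$ used above, and apply Lemma \ref{l:riemann} to each piece. This gives
\[
\|V-Z\|_r\le C\varepsilon^{-C}\sum_{k\ge0}(2^kR)^{-c}\le C\varepsilon^{-C}R^{-c}.
\]
The event $T_{n-1}\in J$ fails with probability at most $C\varepsilon^{-2}R^{-a}$. On this event $\Pi_n\zeta=\Pi_nv$, and $V$ is in the range of $\Pi_n$, so $\|\Pi_n\zeta-v\|_H\le\|V-v\|_H$. Off this event $\|\Pi_n\zeta-v\|_H\le C$. We conclude with \eqref{Zv}, taking for $\varepsilon$ a small negative power of $R$.
\end{proof}

\section{Conditional behaviour of the sampling times}\label{s:forget}

For an interval $J$ of integers, let $\cY_J=\sigma(Y_i,\ i\in J)$. Let $\cW_J$ be generated by $\cY_J$ and by the $\Delta_i$ with $i-1,i\in J$. Consider two adjacent stretches of data,
\[
L=(Y_{-m},\dots,Y_{-1},\Delta_{-m+1},\dots,\Delta_0),\qquad Y=(Y_0,\dots,Y_{n-1}),\quad\Delta=(\Delta_1,\dots,\Delta_{n-1}).
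\]
For $0\le M<n$, draw $\Delta'$ from the conditional law of $\Delta$ given $(Y,\Delta_1,\dots,\Delta_M)$, independently of $(L,\Delta)$ given these variables. Let $P$ be the law of $(L,Y,\Delta)$ and $P_M$ that of $(L,Y,\Delta')$.

\begin{prop}\label{p:resample}
The following hold uniformly in $m$ and $n$.
\begin{itemize}
\item[(i)] The total variation distance between $P_M$ and $P$ is at most $\tau(M)$, where $\tau(M)\to0$ as $M\to\infty$.
\item[(ii)] For every $\varepsilon>0$ there is $\varepsilon'>0$ such that $P(E)<\varepsilon'$ implies $P_0(E)<\varepsilon$.
\end{itemize}
\end{prop}

\begin{proof}
The intervals in $L$ are independent of $(Y,\Delta,\Delta')$. Fix them, with $\Delta_0\ge\delta$. The observations in $L$ then span a finite-dimensional subspace $H_-$ of $H_{(-\infty,-\delta]}$. Given $(Y,\Delta)$, an orthonormal basis of $H_-$ has a Gaussian law $Q(Y,\Delta)$. Its mean is the linear form $v\mapsto\Pi_nv$, evaluated at the data. Its covariance form is $\|v\|_H^2-\|\Pi_nv\|_H^2$, whose eigenvalues lie in $[1-\rho_\delta^2,1]$ by Lemma \ref{l:past}(iii).

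The Kullback--Leibler divergence between two such laws is at most $C_\delta$ times the sum of the squared distance of the means and the squared Hilbert--Schmidt distance of the covariances. Use \eqref{expand} with $R=D=\delta$. Put $\zeta_{kl}=\zeta(\gamma_{kl},2^k\delta)$, and write $\Pi_n\zeta_{kl}=\xi_{kl}(Y,\Delta)$ as a function of the data. Let $\Pi_n'$ be the projection associated with the intervals $\Delta'$. Each term of \eqref{expand} is an operator of rank one, so
\[
\mathrm{KL}\big(Q(Y,\Delta)\,\|\,Q(Y,\Delta')\big)^{1/2}\le C_\delta\sum_{k,l}\frac{e_{kl}}{(1+l)^2},
\]
where
\[
e_{kl}=|\xi_{kl}(Y,\Delta)-\xi_{kl}(Y,\Delta')|+\|\Pi_n\zeta_{kl}-\Pi'_n\zeta_{kl}\|_H.
\]
The pairs $(Y,\Delta)$ and $(Y,\Delta')$ have the same law. Compare both terms of the first difference with $V$, and both terms of the second with $Z$. Proposition \ref{p:obs} gives $\|e_{kl}\|_2\le C_\delta2^{-ck}$.

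We can also compare these terms with $\Pi_{M+1}\zeta_{kl}$, which is the same for $\Delta$ and $\Delta'$. This gives $\|e_{kl}\|_2\le4\|(\Pi_\infty-\Pi_{M+1})\zeta_{kl}\|_2$, where $\Pi_\infty$ is the increasing limit of the $\Pi_n$. For fixed $k,l$ this bound tends to $0$ as $M\to\infty$.

By dominated convergence, the expected divergence is at most some $K_\delta(M)$, free of $m$ and $n$, with $K_\delta(0)<\infty$ and $K_\delta(M)\to0$. By the chain rule and convexity,
\[
\mathrm{KL}\big(P_M(\cdot\mid\Delta_0\ge\delta)\,\|\,P(\cdot\mid\Delta_0\ge\delta)\big)\le K_\delta(M).
\]
Finally $\PP(\Delta_0<\delta)\to0$ as $\delta\to0$. So (i) follows from Pinsker's inequality, and (ii) from the inequality $\mu(E)\log(1/\nu(E))\le\mathrm{KL}(\mu\|\nu)+\log2$.
\end{proof}

Part (i) is an approximate Markov property of the intervals given the observations. Part (ii) is a nondegeneracy property. Together they imply forgetting.

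\begin{thm}\label{t:forget}
Assume $H_X$ and $H_T$. As $N\to\infty$,
\[
\sup\big\|\E(\varphi\mid L,Y)-\E(\varphi\mid Y)\big\|_1\to0,
\]
where the supremum is over $m\ge1$, $n>N$ and all $\cW_{[N,n)}$-measurable $\varphi$ with $|\varphi|\le1$.
\end{thm}

\begin{proof}
We use the following elementary fact. If two laws are at total variation distance $\tau$, the corresponding conditional expectations of a function bounded by $1$ differ by at most $4\tau$ in $L^1$.

Put $\varphi_j=\E(\varphi\mid Y,\Delta_1,\dots,\Delta_j)$. Fix $M\ge1$ and let $N\ge4M$. The martingale $(\varphi_j)$ is bounded and has orthogonal increments. Hence there is $j$ with $M\le j<N-M$ and $\|\varphi_{j+M}-\varphi_j\|_2^2\le CM/N$.

Apply the time reversal of Proposition \ref{p:resample}(i) at the cut between $j+M$ and $j+M+1$. It shows that $\varphi_{j+M}$ is within $4\tau(M)$, in $L^1$, of
\[
\psi=\E(\varphi\mid Y,\Delta_{j+1},\dots,\Delta_{j+M}).
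\]
Thus $\|\varphi_j-\psi\|_1\le4\tau(M)+C\sqrt{M/N}$.

Now resample $\Delta_1,\dots,\Delta_j$ from their conditional law given $Y_0,\dots,Y_j$. This leaves $\psi$ unchanged and turns $\varphi_j$ into a variable $\varphi_j'$. By the time reversal of Proposition \ref{p:resample}(ii), at the cut between $j$ and $j+1$, the norm $\|\varphi_j'-\psi\|_1$ is small whenever $\|\varphi_j-\psi\|_1$ is, with a modulus that does not depend on $M$. Given $\varepsilon>0$, we can therefore choose $M$ with $\tau(M)\le\varepsilon$, and then $N$, so that $\|\varphi_j-\varphi_j'\|_1\le\varepsilon$.

The variable $\E(\varphi_j'\mid Y,\Delta)$ depends on $Y$ only. So $\varphi_j$ is within $\varepsilon$ of a function of $Y$, and
\[
\|\varphi_M-\varphi_0\|_1\le\|\varphi_j-\varphi_0\|_1\le2\varepsilon.
\]
Lastly, Proposition \ref{p:resample}(i) gives $\|\E(\varphi\mid L,Y,\Delta_1,\dots,\Delta_M)-\varphi_M\|_1\le4\varepsilon$. Conditioning on $(L,Y)$ completes the proof.
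\end{proof}

\begin{Cor}\label{c:factor}
Fix $K$. Let $J_1,\dots,J_K$ be consecutive finite intervals of integers with union $J$. Let $\varphi^{(k)}$ be a complex variable of modulus at most $1$, measurable with respect to $\cW_{J_k'}$, where $J_k'\subset J_k$ is an interval at distance at least $N$ from both ends of $J_k$. As $N\to\infty$, uniformly in all these choices,
\[
\Big\|\E\Big(\prod_k\varphi^{(k)}\,\Big|\,\cY_J\Big)-\prod_k\E(\varphi^{(k)}\mid\cY_{J_k})\Big\|_1\to0.
\]
\end{Cor}

\begin{proof}
Let $\Phi=\prod_{k<K}\varphi^{(k)}$. By Theorem \ref{t:forget}, $\E(\Phi\varphi^{(K)}\mid\cY_J)$ is close to $\E(\Phi\mid\cY_J)\,\E(\varphi^{(K)}\mid\cY_{J_K})$. By its time reversal, $\E(\Phi\mid\cY_J)$ is close to $\E(\Phi\mid\cY_{J\setminus J_K})$. Use induction on $K$.
\end{proof}

\section{Asymptotic theory of the score}\label{s:score}

Let $q_{n,\theta}(y\mid T)$ be the Gaussian density of $(Y_0,\dots,Y_{n-1})$ given $T$, so that $p_{n,\theta}(y)=\E\,q_{n,\theta}(y\mid T)$. The scores with and without the sampling times are
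\[
S_n=\nabla_\theta\log q_{n,\theta}(Y\mid T),\qquad U_n=\E(S_n\mid\cY_{[0,n)}).
\]
We write $S_J$ and $U_J$ for the same quantities computed from a block $J$. Scores of marginal laws are conditional expectations. Thus, for $J\subset[0,n)$,
\begin{equation}\label{marg}
\E(S_n\mid\cY_J,T)=S_J,\qquad\E(U_n\mid\cY_J)=U_J.
\end{equation}

\begin{Lem}\label{l:complete}
\begin{itemize}
\item[(i)] For all $r\ge1$, $\|U_n\|_r\le\|S_n\|_r\le C_r\sqrt n$, uniformly in $\theta$.
\item[(ii)] If $V_1,\dots,V_q$ are linear combinations of $Y_0,\dots,Y_{n-1}$, then $\|\E(S_n\mid V_1,\dots,V_q,T)\|_2\le C_qn^{1/4}$.
\item[(iii)] For $u\in\R^p$,
\[
\log\frac{q_{n,\theta+u/\sqrt n}(Y\mid T)}{q_{n,\theta}(Y\mid T)}=\frac{u'S_n}{\sqrt n}-\frac{\var(u'S_n\mid T)}{2n}+o_P(1).
\]
\end{itemize}
\end{Lem}

The proof is given in the Appendix.

We use standard facts on Wiener chaos \citep[Chapters 3--5]{Janson}. Let $F=\sum_qF_q$ be the chaos expansion of a square integrable function of $X$, with $F_q$ viewed as a symmetric tensor. Conditioning on a closed subspace of $H$ with projection $\Pi$ maps $F_q$ to $\Pi^{\otimes q}F_q$. The norm of $F_q$ is $(q!)^{-1/2}$ times the Hilbert--Schmidt norm of the form $(v_1,\dots,v_q)\mapsto\E(F\wick{v_1\cdots v_q})$. All $L^r$ norms are equivalent on polynomials of a given degree. Wick products of elements that depend on $T$ are taken conditionally on $T$.

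Consider the block $[0,B)$, and put $\cP_m=\cW_{(-\infty,-m]}$ and $\ell=B+T_{B-1}$. Let $\xi_*$ be the element of the range of $\Pi_B$ with $\langle\xi_*,Y_i\rangle=B^{-\alpha/2}$ for $0\le i<B$. Fix a smooth function $\chi$ supported in $[-1/2,3]$ and equal to $1$ on $[0,2]$. Then
\begin{equation}\label{xistar}
\xi_*=(\ell/B)^{\alpha/2}\,\Pi_B\zeta(\chi,\ell),\qquad\text{and}\qquad\xi_*=\Pi_B\zeta(\chi,B)\ \text{ if }T_{B-1}\le2B.
\end{equation}
Let $Q=\lfloor2/\alpha\rfloor$. For $q\le Q$ we have $\|\xi_*\|_H^q\le C\ell/B$, and $\ell/B$ is bounded in $L^{1+a}$.

The next lemma shows that finitely many orthogonality conditions remove the long memory from a block statistic. They play the role of a Hermite rank condition.

\begin{Lem}\label{l:far}
There are $\beta>1$, $r$ and $C$ such that, for all $B,m\ge1$ and all centred $\cW_{[0,B)}$-measurable $F\in L^r$:
\begin{itemize}
\item[(i)] $\|\E(F\mid\cP_m)\|_2\le C(B/m)^{\alpha/2}\|F\|_r$;
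\item[(ii)] if $\E(F\wick{\xi_*^q})=0$ for $1\le q\le Q$, then $\|\E(F\mid\cP_m)\|_2\le C(B/m)^{\beta}\|F\|_r$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $D=-T_{-m}$, which is independent of $X$ and of the intervals in the block. We may enlarge $\cP_m$, and condition on $(\Delta_i)_{i\le0}$ and $(X_t)_{t\le-D}$. This amounts to conditioning on $H_{(-\infty,-D]}$ for fixed $T$, and then averaging over $\Delta_1,\dots,\Delta_{B-1}$.

Fix $T$ and put $z=\ell/(1+D)$. Let $\Pi_-$ be the projection on $H_{(-\infty,-D]}$, restricted to the range of $\Pi_B$. On this range define $\Lambda w=B^{\alpha/2}\langle w,\xi_*\rangle\Pi_-X_0$. By Lemma \ref{l:past}(ii) and \eqref{xistar}, $\|\Lambda\|\le Cz^{\alpha/2}$. For $w=\sum c_iY_i$ and a unit vector $v\in H_{(-\infty,-D]}$,
\[
\langle(\Pi_--\Lambda)w,v\rangle=\sum_ic_i\big(h_v(T_i)-h_v(0)\big)=\langle w,\zeta(\gamma,\ell)\rangle,\qquad\gamma(x)=\ell^{\alpha/2}\big(h_v(\ell x)-h_v(0)\big)\chi(x).
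\]
If $z\le1/2$, Lemma \ref{l:past}(ii) gives $\|\gamma\|_W\le Cz^{1+\alpha/2}$, and so $\|\Pi_--\Lambda\|\le Cz^{1+\alpha/2}$. In all cases $\|\Pi_-\|\le\min(1,Cz^{\alpha/2})$.

Let $\beta=\min\{(Q+1)\alpha/2,\,1+a/2\}$, so that $Q\alpha/2\le1<\beta\le1+\alpha/2$. Then
\[
\Big\|\sum_{q\ge0}\Pi_-^{\otimes q}F_q-\sum_{q\le Q}\Lambda^{\otimes q}F_q\Big\|_{L^2(X)}\le Cz^\beta\,\E(F^2\mid T)^{1/2}.
\]
For $z\le1/2$ this follows from the bounds on $\Pi_--\Lambda$ and $\Pi_-$. For $z>1/2$ each of the two sums separately satisfies the bound.

The term $\Lambda^{\otimes q}F_q$ is $\E(F\wick{\xi_*^q}\mid T)$ times a variable that does not depend on $\Delta_1,\dots,\Delta_{B-1}$. Under the assumption of (ii), its average over these intervals vanishes for $0\le q\le Q$. Choose $r\ge2$ with $\beta r/(r-1)\le1+a$. By H\"older's inequality, the average of the right side is at most $CB^\beta(1+D)^{-\beta}\|F\|_r$. Now \eqref{ren} gives (ii). For (i), subtract only the term $q=0$ and use $\|\Pi_-\|\le Cz^{\alpha/2}$.
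\end{proof}

By (i), the sequence $(Y_i,\Delta_i)$ is mixing in the sense of ergodic theory. In particular, every power of its shift is ergodic.

We now show that the score of a long block is almost unpredictable from the past. Fix $u\in\R^p$, and let $g_B$ denote either $u'U_B/\sqrt B$ or $u'S_B/\sqrt B$.

\begin{Lem}\label{l:near}
As $B\to\infty$, we have $\E(g_B\wick{\xi_*^q})\to0$ for $q\le Q$, and $\|\E(g_B\mid\cP_{\lceil\eta B\rceil})\|_2\to0$ for every $\eta\in(0,1)$.
\end{Lem}

\begin{proof}
Let $\xi_i=\Pi_B\zeta(\gamma_i,b_iB)$ for $1\le i\le q$, where $\gamma_i$ and $b_i>0$ are fixed and satisfy the assumptions of Proposition \ref{p:obs}. We claim that
\begin{equation}\label{orth}
\E(g_B\wick{\xi_1\cdots\xi_q})\to0.
\end{equation}
Take $V_i,Z_i$ from that proposition, with $r$ large. The conditional covariances $\langle\xi_i,\xi_j\rangle$ differ by $o(1)$ in $L^r$ from the bounded nonrandom numbers $\langle Z_i,Z_j\rangle$. Hence $\wick{\xi_1\cdots\xi_q}$ differs by $o(1)$ in $L^2$ from a polynomial $\Psi$ in $V_1,\dots,V_q$ with nonrandom coefficients. This polynomial is a function of the observations alone. So for either choice of $g_B$ we have $\E(g_B\Psi)=B^{-1/2}\E(u'S_B\,\Psi)$, which is $O(B^{-1/4})$ by Lemma \ref{l:complete}(ii). This proves \eqref{orth}.

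The first assertion follows from \eqref{orth} and \eqref{xistar}, since a multiple of $\chi$ belongs to $\Gamma$. The event $T_{B-1}>2B$ contributes $o(1)$ by H\"older's inequality.

For the second assertion, put $D=-T_{-\lceil\eta B\rceil}$ and $R=\eta B/2$. Since $\PP(D<R)\to0$, it is enough to bound the conditional expectation of $\bar g=\E(g_B\mid X)$ given $H_{(-\infty,-D]}$, uniformly in $D\ge R\ge1$. The variable $\bar g$ is centred and depends only on $(X_t)_{t\ge0}$. By Lemma \ref{l:past}(iii), the chaoses of order larger than $q_0$ contribute at most $C\rho_1^{q_0}$.

Fix an order $q\ge1$ and put $\xi_{kl}=\Pi_B\zeta(\gamma_{kl},2^kR)$. We have $\E(\bar g\wick{v_1\cdots v_q})=\E(g_B\wick{\Pi_Bv_1\cdots\Pi_Bv_q})$. By \eqref{expand}, the Hilbert--Schmidt norm of this form on $H_{(-\infty,-D]}$ is at most
\[
C\sum_{k_1,l_1,\dots,k_q,l_q}\big|\E(g_B\wick{\xi_{k_1l_1}\cdots\xi_{k_ql_q}})\big|\prod_i(1+l_i)^{-2}.
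\]
Each term tends to $0$ by \eqref{orth}. For $k\ge1$, $\xi_{kl}$ vanishes unless $T_{B-1}>2^kR/4$. Markov's inequality therefore gives $\|\xi_{kl}\|_{2q}\le C_\eta2^{-k/(2q)}$, and the series is dominated. Let $B\to\infty$ and then $q_0\to\infty$.
\end{proof}

\begin{thm}\label{t:score}
Assume $H_X$ and $H_T$. For every $\theta\in\Theta$, the limits
\[
I(\theta)=\lim_{n\to\infty}\frac1n\E\,U_nU_n',\qquad I^c(\theta)=\lim_{n\to\infty}\frac1n\E\,S_nS_n'
\]
exist. Moreover $U_n/\sqrt n\overset{\mathcal D}{\to}\mathcal N(0,I(\theta))$ and $S_n/\sqrt n\overset{\mathcal D}{\to}\mathcal N(0,I^c(\theta))$.
\end{thm}

\begin{proof}
By polarization and the Cram\'er--Wold device, it is enough to treat $g_n$. The sequence $j_n=\E g_n^2$ is bounded.

We first correct the block score. Let $\bar Y=B^{\alpha/2-1}\sum_{0\le i<B}Y_i$. By \eqref{ren} and Lemma \ref{l:past}(i), each of its moments is bounded in $B$. Since $\langle\bar Y,\xi_*\rangle=1$, Gaussian integration by parts gives $\E(\psi(\bar Y)\wick{\xi_*^q})=\E\psi^{(q)}(\bar Y)$ for polynomials $\psi$. Choose $\psi$ of degree at most $Q$ such that
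\[
\E\psi^{(q)}(\bar Y)=\E(g_B\wick{\xi_*^q}),\qquad0\le q\le Q.
\]
This linear system is triangular, with diagonal entries $q!$ and bounded coefficients. By Lemma \ref{l:near}, the coefficients of $\psi$ tend to $0$. Thus $F=g_B-\psi(\bar Y)$ satisfies the assumptions of Lemma \ref{l:far}(ii), and $F-g_B\to0$ in every $L^r$.

Fix $\eta\in(0,1)$ and let $B'=B+\lceil\eta B\rceil$. Let $F^{(k)}$ be the statistic $F$ computed on the block $[kB',kB'+B)$, and let $\mathcal G_k=\cW_{(-\infty,kB'+B)}$. For $k\ge1$, the norm $\|\E(F^{(k)}\mid\mathcal G_0)\|_2$ tends to $0$ as $B\to\infty$ by Lemma \ref{l:near}. It is at most $C(k-1+\eta)^{-\beta}$ by Lemma \ref{l:far}(ii). Hence the series
\[
G_k=\sum_{i\ge1}\E(F^{(k+i)}\mid\mathcal G_k)
\]
converges in $L^2$, and $\|G_k\|_2=o_B(1)$. Here $o_B(1)$ denotes a term free of $n$ that tends to $0$ as $B\to\infty$. The variables $M_k=F^{(k)}+G_k-G_{k-1}$ are stationary ergodic martingale differences, with $\E M_k^2=j_B+o_B(1)$.

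Put
\[
\tilde g_n=\sqrt{B/n}\sum_{0\le k<\lfloor n/B'\rfloor}F^{(k)},
\]
and let $n\to\infty$ with $B$ fixed. Square integrable stationary ergodic martingale differences satisfy the central limit theorem \citep{Billingsley}. So $\tilde g_n$ converges, in law and with its second moment, to a centred normal variable of variance $j_B/(1+\eta)+o_B(1)$. On the other hand, \eqref{marg} gives
\[
\E(g_n\tilde g_n)=\frac Bn\lfloor n/B'\rfloor\,\E(g_BF)\ \longrightarrow\ \frac{j_B}{1+\eta}+o_B(1).
\]
Therefore
\begin{equation}\label{super}
0\le\E(g_n-\tilde g_n)^2=j_n-\frac{j_B}{1+\eta}+o_B(1)+o(1),\qquad n\to\infty.
\end{equation}
It follows that $\liminf j_n\ge(1+\eta)^{-1}\limsup j_B$ for every $\eta$. So $j_n$ has a limit $j$. Then \eqref{super} gives $\limsup_n\E(g_n-\tilde g_n)^2\le\eta j+o_B(1)$. Letting $B\to\infty$ and $\eta\to0$, we obtain $g_n\overset{\mathcal D}{\to}\mathcal N(0,j)$.
\end{proof}

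\begin{Cor}\label{c:add}
Fix $K$, and split $[0,n)$ into consecutive intervals $J_1,\dots,J_K$ of lengths $n/K+O(1)$. Then $U_n-\sum_kU_{J_k}$ and $S_n-\sum_kS_{J_k}$ are $o(\sqrt n)$ in $L^2$. Moreover $\var(u'S_n\mid T)/n\to u'I^c(\theta)u$ in probability.
\end{Cor}

\begin{proof}
Remove a small fraction $\eta$ at each end of $J_k$ to obtain $J_k'$. By \eqref{marg} and Theorem \ref{t:score},
\begin{equation}\label{trim}
\limsup_n\frac1n\big(\|U_{J_k}-U_{J_k'}\|_2^2+\|S_{J_k}-S_{J_k'}\|_2^2\big)\le C\eta.
\end{equation}
By Lemma \ref{l:near}, the covariances between different $U_{J_k'}$ are $o(n)$. So \eqref{marg} gives
\[
\Big\|U_n-\sum_kU_{J_k'}\Big\|_2^2=\|U_n\|_2^2-\sum_k\|U_{J_k'}\|_2^2+o(n)\le C\eta n+o(n).
\]
Let $\eta\to0$. The proof for $S_n$ is the same.

Again by \eqref{marg},
\[
\var(u'S_n\mid T)-\sum_k\var(u'S_{J_k}\mid T)=\E\Big(u'S_n\cdot u'\Big(S_n-\sum_kS_{J_k}\Big)\,\Big|\,T\Big),
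\]
which is $o(n)$ in $L^1$. The $K$ conditional variances in the sum are independent, and each has $L^2$ norm at most $Cn/K$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Inference for the parameter}\label{s:inf}

\subsection{Local asymptotic normality}

\begin{thm}\label{t:lan}
Assume $H_X$ and $H_T$. For every $\theta\in\Theta$ and $u\in\R^p$, under $\PP_\theta$,
\[
\log\frac{p_{n,\theta+u/\sqrt n}(Y)}{p_{n,\theta}(Y)}=\frac{u'U_n}{\sqrt n}-\frac12u'I(\theta)u+o_P(1),\qquad\frac{U_n}{\sqrt n}\overset{\mathcal D}{\to}\mathcal N(0,I(\theta)).
\]
\end{thm}

\begin{proof}
Put $R_n=u'(S_n-U_n)/\sqrt n$ and $v=u'(I^c-I)u$. We first show that, for every real $t$,
\begin{equation}\label{cclt}
\E(e^{itR_n}\mid Y)\overset{P}{\to}e^{-t^2v/2}.
\end{equation}
Take $J_1,\dots,J_K$ as in Corollary \ref{c:add}, and put $x_k=u'(S_{J_k}-U_{J_k})/\sqrt n$. Apply Corollary \ref{c:factor} to the variables $\exp(itu'S_{J_k'}/\sqrt n)$. By \eqref{trim}, letting $\eta\to0$, its conclusion remains true with $J_k$ in place of $J'_k$. Since $U_{J_k}$ is $\cY_{J_k}$-measurable and $R_n-\sum x_k\to0$ in $L^2$, we obtain
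\[
\E(e^{itR_n}\mid Y)-\prod_k\E(e^{itx_k}\mid\cY_{J_k})\to0\quad\text{in }L^1.
\]
We have $\E(x_k\mid\cY_{J_k})=0$ and $\|x_k\|_r\le C_rK^{-1/2}$. Let $v_k=\E(x_k^2\mid\cY_{J_k})$. By Taylor's formula, the product differs from $\exp(-t^2\sum v_k/2)$ by $O(K^{-1/2})$ in $L^1$. Theorem \ref{t:score} gives $\E\sum v_k\to v$. Lemma \ref{l:far}(i) gives $|\cov(v_k,v_l)|\le CK^{-2}(1+|k-l|)^{-\alpha/2}$, and so $\var(\sum v_k)\le CK^{-\alpha/2}$. Letting $n\to\infty$ and then $K\to\infty$ proves \eqref{cclt}.

Let $Z_n$ be the likelihood ratio in the statement, and let $Z_n^c$ be the one in Lemma \ref{l:complete}(iii). Then $Z_n=\E(Z_n^c\mid Y)$. By that lemma and Corollary \ref{c:add},
\[
Z_n^c=\exp\big(u'U_n/\sqrt n+R_n-\tfrac12u'I^cu+o_P(1)\big).
\]
By Theorem \ref{t:score}, $Z_n^c$ converges in law to a variable of mean $1$. Since $\E Z_n^c=1$, the sequence is uniformly integrable. We may therefore truncate $Z_n^c$ at a large level and then discard the $o_P(1)$ term. By \eqref{cclt}, the conditional law of $R_n$ given $Y$ converges weakly, in probability, to $\mathcal N(0,v)$. The variable $U_n/\sqrt n$ is tight and is a function of $Y$. Integrating with respect to this conditional law and removing the truncation, we get
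\[
Z_n-\exp\big(u'U_n/\sqrt n+\tfrac12v-\tfrac12u'I^cu\big)\overset{P}{\to}0.
\]
The exponent is tight and equals $u'U_n/\sqrt n-\frac12u'Iu$, so we can take logarithms.
\end{proof}

\subsection{Efficiency of the maximum likelihood estimator}

We now add an identifiability assumption.
\begin{itemize}
\item[$H_I$:] The moments $\mu_{hk}(\theta)=\E_\theta(Y_h-Y_0)^{2k}$, $h,k\ge1$, determine $\theta$, and their gradients span $\R^p$ at every $\theta$.
\end{itemize}

\begin{remm}\label{r:poisson}
Under Poisson sampling, $H_I$ holds as soon as $\theta\mapsto f_\theta$ is one-to-one and its $p$ partial derivatives are linearly independent. This is the absence of aliasing found by \cite{SS}. Indeed, $\mu_{h1}=2\int(1-(1-i\lambda)^{-h})f_\theta(\lambda)d\lambda$. Suppose that these integrals all vanish when $f_\theta$ is replaced by a real integrable function $g$. Letting $h\to\infty$ gives $\int g=0$, so $\int(1-i\lambda)^{-h}g=0$ for all $h\ge0$. Taking linear combinations and conjugates, we get $\int\big(\frac{1+i\lambda}{1-i\lambda}\big)^hg=0$ for all $h\in\Z$. These are Fourier coefficients on the circle, so $g=0$.
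\end{remm}

\begin{thm}\label{t:mle}
Assume $H_X$, $H_T$ and $H_I$. Then $I(\theta)$ is positive definite for every $\theta$. Let the true value $\theta_0$ be an interior point of a compact set $\Theta_0\subset\Theta$, and let $\hat\theta_n$ maximize $p_{n,\theta}(Y)$ over $\Theta_0$. Then
\[
\sqrt n(\hat\theta_n-\theta_0)=I(\theta_0)^{-1}\frac{U_n}{\sqrt n}+o_P(1)\ \overset{\mathcal D}{\to}\ \mathcal N\big(0,I(\theta_0)^{-1}\big).
\]
For a prior with a continuous positive density on $\Theta_0$, the posterior law of $\sqrt n(\theta-\hat\theta_n)$ converges to the same normal law in total variation, in probability.
\end{thm}

By Le Cam's third lemma, $\hat\theta_n$ is regular. By Theorem \ref{t:lan} and H\'ajek's convolution theorem \citep[Chapter II]{IH}, the limit law of any regular estimator is the convolution of $\mathcal N(0,I(\theta_0)^{-1})$ with a probability measure. Thus $\hat\theta_n$ is asymptotically efficient.

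\begin{proof}
\emph{Step 1: empirical moments.} Let $D_i=Y_{i+h}-Y_i$, and let $\hat\mu_{hk}$ be the average of $D_i^{2k}$ over $0\le i<n-h$. We show that, for every $r$ and uniformly in $\theta$,
\begin{equation}\label{mom}
\|\hat\mu_{hk}-\mu_{hk}(\theta)\|_r\le Cn^{-1/2}.
\end{equation}
The variables $\E(D_i^{2k}\mid T)$ are bounded and $h$-dependent, so their average satisfies this bound. The remainder is, given $T$, a centred polynomial of degree $2k$ in Gaussian variables. Its conditional variance is at most $Cn^{-2}\sum_{i,j}|c_{ij}|$, where $c_{ij}=\cov(D_i,D_j\mid T)$.

Fix $i$. If $[T_j,T_{j+h}]$ is at distance at least $1$ from $[T_i,T_{i+h}]$, then $|c_{ij}|$ is at most the integral of $|\sigma''(t-s)|$ over the product of the two intervals. Almost every time belongs to $h$ of the intervals. So the sum of these terms over $j$ is at most $Ch\int_0^\infty\int_1^\infty(s+t)^{-2-\alpha}dt\,ds\le C$. The other terms are bounded, and their number has a geometric tail. Hence $\sum_j|c_{ij}|$ is bounded in every $L^r$, and \eqref{mom} follows.

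The functions $\mu_{hk}$ are $C^1$. Differentiating the conditional Gaussian moments gives $u'\nabla\mu_{hk}=\cov(\hat\mu_{hk},u'U_n)$. By \eqref{mom}, $|u'\nabla\mu_{hk}|^2\le Cu'I(\theta)u$. So $I(\theta)$ is positive definite by $H_I$.

Let $\Theta_1\subset\Theta$ be a compact neighbourhood of $\Theta_0$. By $H_I$ and compactness, finitely many of the moments form a vector $\mu$ with
\begin{equation}\label{sep}
|\mu(\theta)-\mu(\theta_0)|\ge c_0|\theta-\theta_0|,\qquad\theta\in\Theta_1.
\end{equation}

\emph{Step 2: localization.} For a positive function $p$ on a unit cube $\mathcal C$, and $s$ larger than the dimension, the Sobolev inequality applied to $p^{1/s}$ reads
\begin{equation}\label{sob}
\sup_{\mathcal C}p\le C\int_{\mathcal C}p\,\big(1+|\nabla\log p|^s\big).
\end{equation}
We use the variable $u=\sqrt n(\theta-\theta_0)$, and the cubes $\mathcal C_z=z+[0,1]^p$, $z\in\Z^p$, that meet $\sqrt n(\Theta_0-\theta_0)$. For large $n$ they correspond to subsets of $\Theta_1$.

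By \eqref{sob} and Lemma \ref{l:complete}(i), the supremum of $q_{n,\theta}(y\mid T)$ over a cube is integrable in $(y,T)$. So for almost every $y$, the function $\theta\mapsto p_{n,\theta}(y)$ is finite, positive and continuous. By Fubini's theorem, its weak gradient is $p_{n,\theta}U_n(\theta)$. Thus \eqref{sob} applies to it.

Let $E_z=\{\sqrt n|\hat\mu-\mu(\theta_0)|\le c_0|z|/2\}$. For large $|z|$, \eqref{mom} and \eqref{sep} give $\PP_{\theta_0}(E_z^c)\le C_r|z|^{-r}$, and $\PP_\theta(E_z)\le C_r|z|^{-r}$ when $u\in\mathcal C_z$. Write $Z_n(u)$ for the likelihood ratio at $\theta_0$. By \eqref{sob}, the Cauchy--Schwarz inequality and Lemma \ref{l:complete}(i),
\[
\E_{\theta_0}\Big(\mathbf 1_{E_z}\sup_{\mathcal C_z}Z_n\Big)\le C\int_{\mathcal C_z}\E_\theta\Big(\mathbf 1_{E_z}\big(1+|U_n(\theta)/\sqrt n|^s\big)\Big)du\le C|z|^{-r/2}.
\]
Take $r>2p$ and sum over $z$. We obtain
\begin{equation}\label{tail}
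\sum_{|z|>N}\sup_{\mathcal C_z}Z_n\overset{P}{\to}0\quad\text{as }N\to\infty,\text{ uniformly for large }n.
\end{equation}
Since $Z_n(0)=1$, the sequence $\sqrt n(\hat\theta_n-\theta_0)$ is tight.

\emph{Step 3: conclusion.} On a fixed cube, $\E_{\theta_0}\int(Z_n+|\nabla Z_n^{1/s}|^s)du$ is bounded by Lemma \ref{l:complete}(i). By Morrey's inequality, $Z_n^{1/s}$ is tight in the space of continuous functions. So the expansion of Theorem \ref{t:lan} holds uniformly in $u$ on compact sets. Its quadratic part is strictly concave and is maximal at $I(\theta_0)^{-1}U_n/\sqrt n$. This gives the expansion of $\hat\theta_n$.

The posterior density of $u$ is proportional to $Z_n(u)$ times the prior density at $\theta_0+u/\sqrt n$. The uniform expansion and \eqref{tail} therefore give the last assertion.
\end{proof}

We end with two comparisons. The first shows that the time stamps carry information that the likelihood cannot recover. The second shows that the likelihood can recover information that is absent from the periodogram.

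\begin{remm}
Consider Poisson sampling and a time-scale parameter, $\sigma_\theta(t)=\sigma(e^\theta t)$, with $\theta$ in a bounded interval. The law of $Y$ is also obtained by keeping $\sigma$ fixed and multiplying the intervals by $e^\theta$. So $U_n$ is the conditional expectation, given $Y$, both of $S_n$ and of $\sum_{0<i<n}(\Delta_i-1)$. These two variables are orthogonal. Hence $I\le t^2I^c+(1-t)^2$ for every $t$, that is,
\[
\frac1{I(\theta)}\ge\frac1{I^c(\theta)}+1.
\]
For this parameter, losing the times adds at least $1$ to the optimal asymptotic variance.
\end{remm}

\begin{remm}
Let the intervals be Gamma distributed with shape $3$ and mean $1$. Let $\sigma_0$ have spectral density $|\lambda|^{-2d}(1+\lambda^2)^{d-1}$, and put
\[
\sigma_\theta=\sigma_0+\theta\tilde\sigma,\qquad\tilde\sigma(t)=e^{-3|t|}\sin(6\sqrt3\,|t|).
\]
The Fourier transform of $\tilde\sigma$ is a rational function, bounded by $C/(1+\lambda^2)$, so $H_X$ holds for small $|\theta|$. For all $h\ge0$,
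\[
\E\tilde\sigma(T_h)=\mathrm{Im}\,(4e^{-i\pi/3})^{-3h}=0.
\]
Thus the spectral density of $Y$ does not depend on $\theta$, and the Whittle contrast cannot identify it. However,
\[
\mu_{12}(\theta)=12\,\E\big(\sigma_0(0)-\sigma_0(\Delta_1)-\theta\tilde\sigma(\Delta_1)\big)^2
\]
is a strictly convex quadratic function. So $H_I$ holds on any open interval of small values of $\theta$ that avoids its minimizer. On such an interval, Theorem \ref{t:mle} gives an efficient estimator with rate $\sqrt n$.
\end{remm}

\section*{Appendix: Proof of Lemma \ref{l:complete}}

For an even real function $m(\lambda)$, let $\mathsf A(m)$ be the matrix, in an orthonormal basis of the range of $\Pi_n$, of the compression of multiplication by $m$ in $L^2(f)$. We first show that for every $r\ge1$ there is $b>0$ such that, uniformly in $\theta$,
\begin{equation}\label{trace}
\|\tr\,\mathsf A(\omega^b)\|_r\le Cn.
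\end{equation}

Let $\delta\le1$, and let $t_i$ be finitely many times at mutual distance at least $\delta$. Take a smooth $\chi_0$ supported in $(-1/2,1/2)$ with $\chi_0(0)=1$. For real $c_i$, put $\gamma=\sum c_i\chi_0((\cdot-t_i)/\delta)$. By \eqref{zeta},
\[
\sum c_i^2=\Big\langle\zeta(\gamma,1),\sum c_iX_{t_i}\Big\rangle\le C\delta^{-A}\Big(\sum c_i^2\Big)^{1/2}\Big\|\sum c_iX_{t_i}\Big\|_H.
\]
So the covariance matrix of the $X_{t_i}$ has all its eigenvalues at least $c\delta^{2A}$.

Delete from the sample each $Y_i$, $i\ge1$, with $\Delta_i<\delta$. The remaining times are $\delta$-separated. On the span of the remaining observations, the trace of the compression of $\mathbf 1_{\{\omega>x\}}$ is at most $C\delta^{-2A}n\int_{\{\omega>x\}}f$. By (a), this is at most $Cn\delta^{-2A}x^{-a}$. Each deleted observation adds at most $1$ to the trace. As $\PP(\Delta_1<\delta)\le C\delta^a$, we get
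\[
\|\tr\,\mathsf A(\mathbf 1_{\{\omega>x\}})\|_r\le Cn\big(\delta^{-2A}x^{-a}+\delta^{a/r}\big),\qquad x\ge1.
\]
Take $\delta=x^{-a/(4A)}$ and integrate against $bx^{b-1}dx$, with $b$ small. This proves \eqref{trace}.

By Jensen's inequality,
\[
\|\mathsf A(m)\|_{HS}^2\le\tr\,\mathsf A(m^2),\qquad\|\mathsf A(m)\|_{op}^4\le\tr\,\mathsf A(m^4).
\]
Let $m=u'\nabla_\theta\log f_\theta$ and $\mathsf A=\mathsf A(m)$. By (c) and \eqref{trace}, $\|\mathsf A\|_{HS}=O(n^{1/2})$ and $\|\mathsf A\|_{op}=O(n^{1/4})$ in every $L^r$. Let $e$ be the vector formed by the orthonormal basis, which is standard normal given $T$. Then
\[
u'S_n=\tfrac12(e'\mathsf Ae-\tr\,\mathsf A),\qquad\var(u'S_n\mid T)=\tfrac12\|\mathsf A\|_{HS}^2.
\]
This gives (i), by the equivalence of moments of Gaussian quadratic forms. Conditioning on a subspace of dimension at most $q$ replaces $\mathsf A$ by its compression to that subspace. The Hilbert--Schmidt norm of this compression is at most $\sqrt q\,\|\mathsf A\|_{op}$, which gives (ii).

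For (iii), keep the same linear functions $e$ of the observations. Under $\theta+u/\sqrt n$, their conditional covariance matrix is $\mathrm{Id}+\mathsf D$, where $\mathsf D=\mathsf A(f_{\theta+u/\sqrt n}/f_\theta-1)$. By (c), for large $n$,
\[
\Big|\frac{f_{\theta+u/\sqrt n}}{f_\theta}-1-\frac m{\sqrt n}\Big|\le\frac Cn(\log\omega)^2\,\omega^{C/\sqrt n}\le\frac Cn\,\omega^{b/2}.
\]
So \eqref{trace} gives $\|\mathsf D-\mathsf A/\sqrt n\|_{HS}=O_P(n^{-1/2})$. In particular $\|\mathsf D\|_{HS}=O_P(1)$ and $\|\mathsf D\|_{op}=o_P(1)$. The log-likelihood ratio is then
\[
-\tfrac12\log\det(\mathrm{Id}+\mathsf D)+\tfrac12e'\big(\mathrm{Id}-(\mathrm{Id}+\mathsf D)^{-1}\big)e=\tfrac12(e'\mathsf De-\tr\,\mathsf D)-\tfrac14\|\mathsf D\|_{HS}^2+o_P(1).
\]
Replacing $\mathsf D$ by $\mathsf A/\sqrt n$ changes the right side by $o_P(1)$, and (iii) follows. \qed

\begin{thebibliography}{99}\small

\bibitem[Bardet and Bertrand(2010)]{Bardet} Bardet, J.-M. and Bertrand, P. (2010). A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. \emph{Scand. J. Statist.} 37, 458--476.

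\bibitem[Bickel and Ritov(1996)]{BR} Bickel, P. J. and Ritov, Y. (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. \emph{Bernoulli} 2, 199--228.

\bibitem[Bickel et al.(1998)]{BRR} Bickel, P. J., Ritov, Y. and Ryd\'en, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26, 1614--1635.

\bibitem[Billingsley(1961)]{Billingsley} Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.

\bibitem[Bosserhoff et al.(2026)]{Bosserhoff} Bosserhoff, F., Francisci, G. and Stelzer, R. (2026). Estimation of L\'evy-driven CARMA models under renewal sampling. arXiv:2603.06062.

\bibitem[Cohen et al.(2013)]{Cohen} Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.

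\bibitem[Dahlhaus(1989)]{Dahlhaus} Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} 17, 1749--1766.

\bibitem[Gordin(1969)]{Gordin} Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem[Helson and Szeg\H{o}(1960)]{HS} Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory. \emph{Ann. Mat. Pura Appl.} 51, 107--138.

\bibitem[Hunt et al.(1973)]{HMW} Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.} 176, 227--251.

\bibitem[Ibragimov and Has'minskii(1981)]{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Janson(1997)]{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

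\bibitem[Le Cam and Yang(1988)]{LY} Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

\bibitem[Ould Haye and Philippe(2024)]{OP1} Ould Haye, M. and Philippe, A. (2024). Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

\bibitem[Ould Haye and Philippe(2026)]{OP2} Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem[Ould Haye et al.(2019)]{OPR} Ould Haye, M., Philippe, A. and Robet, C. (2019). Inference for continuous-time long memory randomly sampled processes. arXiv:1908.06735.

\bibitem[Philippe et al.(2021)]{PRV} Philippe, A., Robet, C. and Viano, M.-C. (2021). Random discretization of stationary continuous time processes. \emph{Metrika} 84, 375--400.

\bibitem[Ryd\'en(1994)]{Ryden} Ryd\'en, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. \emph{Ann. Statist.} 22, 1884--1895.

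\bibitem[Shapiro and Silverman(1960)]{SS} Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 225--248.

\bibitem[Tsai and Chan(2005)]{Tsai} Tsai, H. and Chan, K. S. (2005). Maximum likelihood estimation of linear continuous time long memory processes with discrete time data. \emph{J. R. Stat. Soc. B} 67, 703--716.

\bibitem[van Handel(2009)]{vH} van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37, 1876--1925.

\end{thebibliography}

\end{document}
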